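\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Np}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}

\title{A Short Proof of the Distortion Bounds for One-Shot\\
Transmission of Correlated Sources with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\"Unsal and Knopp bounded the reconstruction error for one source, or two
correlated uniform or Gaussian sources, sent over non-coherent Gaussian sum and
parallel channels with noiseless feedback and an average energy constraint. This
paper gives a short proof of a stronger form of their main result. The lower
bounds come from one classical inequality. The upper bounds, which concern scalar
samples, unrestricted bandwidth and high energy, come from a two-round protocol
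without a control phase or signal combining. Its error analysis needs only the
tail probability of a single noise sample. The protocol attains the exponents of
the lower bounds, so the factor of two left by the earlier analysis disappears.
One auxiliary lower bound of the original paper is false as printed and is
corrected.
\end{abstract}

\begin{IEEEkeywords}
Joint source-channel coding, feedback, non-coherent detection, correlated
sources, multiple-access channel
\end{IEEEkeywords}

\section{Introduction}

Consider a sensor that must report one sample $U$ of unit variance over a white
Gaussian noise channel. It may use as many signal dimensions as it needs and it
hears the receiver over a noiseless link. Its average energy is limited to
$\En$, and neither side knows the phase of the channel. For a Gaussian sample,
Goblick's bound \cite{goblick} on the mean squared error is
$D\ge e^{-2\En/N_0}$. With a known phase, linear feedback attains this exponent
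\cite{sb}. Related energy-distortion tradeoffs on coherent channels are studied
in \cite{jain,kpv}, and correlated sources on a coherent multiple-access channel
with feedback in \cite{jain,lt}.

\"Unsal and Knopp \cite{uk} treat the non-coherent problem for one sensor and
for two sensors with correlated samples. Their main result is a set of lower and
upper bounds showing that strongly correlated sensors can accumulate their
energies. The upper bounds use a protocol of the type in \cite{barron,yi}, with
a data phase, a control phase and a retransmission that is combined with the
first attempt. The analysis involves the Marcum $Q$-function, the error formula
for square-law combining, joint detection of the two messages, and a distortion
calculation for each error pattern and each source distribution. It reaches
half the exponent of the lower bounds. The sequel \cite{uk2} uses the same
method for larger networks and has the same gap.

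None of this machinery is needed. If the first decision is wrong with
probability $O(\En^{-2})$, a correction of energy $12\En$ costs almost nothing
on average. Such a correction is strong enough to be noticed without a control
signal and to be decoded without the first observation. The first round
therefore needs no error exponent, and can operate close to capacity.

The ingredients of this argument are known. Rare high-energy corrections with
orthogonal signals go back to Lavenberg \cite{lav} and Kramer \cite{kramer}, and
to Butman \cite{butman} for non-coherent reception; see also \cite{klw,mgw}. Our
second round is the non-coherent form of the retransmission rule in \cite{pd}.
The threshold estimate for orthogonal signals is classical \cite{gallager}. For
two sources we use the modulo quantizer of Wyner--Ziv coding \cite{zse,mjst},
applied successively as in \cite{cb}. The contribution here is to show that
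these devices replace the analysis of \cite{uk} and close its gap. The lower
bounds use the same cut-set and entropy-power ideas as \cite{uk}; we only
arrange them so that one calculation serves every case.

\subsection{Outline and Contributions}

Section \ref{sec:model} gives the models and the theorem. Sections
\ref{sec:sum} and \ref{sec:par} prove the lower bounds. Section \ref{sec:single}
analyzes the protocol for one source. That section alone yields the asymptotic
distortions of \cite{uk}, including those for two sources. Section
\ref{sec:dual} goes beyond \cite{uk} and matches the exponents of the lower
bounds for every correlation and every division of the energy. Appendix II,
which the theorem does not use, recovers the exponents of \cite{uk} with the
control phase and energy allocation chosen there.

\section{Model Descriptions}\label{sec:model}

\subsection{Channel models}

Energies are measured in units of $N_0$ and logarithms are natural. For
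$i=1,\dots,N$, the outputs of the sum channel and of the parallel channels are
\[
Y_i=X_{1,i}e^{j\Phi_{1,i}}+X_{2,i}e^{j\Phi_{2,i}}+Z_i
\qquad\text{and}\qquad
Y_{m,i}=X_{m,i}e^{j\Phi_{m,i}}+Z_{m,i},\quad m=1,2 .
\]
The noise samples are independent circularly symmetric complex Gaussian
variables of unit variance, so that
\begin{equation}\label{eq:tail}
\Pr(|Z|\ge t)=e^{-t^2},\qquad t\ge0 .
\end{equation}
Sources, phases and noise are mutually independent. The phases $\Phi$ are
uniform, independent between sensors, and unknown to all terminals. They are
drawn afresh in every dimension, or at least after every feedback message. The
phases at time $i$ are thus independent of the inputs at time $i$.

Sensor $m$ observes $\bU_m\in\mathbb{R}^K$. Its input $X_{m,i}$ is a function of
$\bU_m$ and of the feedback received about earlier outputs, and
$\sum_i\Ex|X_{m,i}|^2\le K\En_m$. We put $\En=\En_1+\En_2$. The receiver forms
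$\hat\bU_m$ from the collection $\bY$ of all outputs, with distortion
$D_m=\Ex\|\bU_m-\hat\bU_m\|^2/K$.

\subsection{Source models}

The sources are related by
\[
\bU_2=\rho\,\bU_1+\sigma\,\bU_2',\qquad \sigma=\sqrt{1-\rho^2}.
\]
The entries of $\bU_1$ and $\bU_2'$ are independent, and either all standard
normal or all uniform on $(-\sqrt3,\sqrt3)$. Let $c=1$ in the first case and
$c=6/(\pi e)$ in the second.

\subsection{Discussion}

Define
\[
g(x)=\Bigl(1+\frac{Kx}{N}\Bigr)^{-2N/K},\qquad
G=\begin{cases}g(\En) & \text{sum channel,}\\
g(\En_1)g(\En_2)&\text{parallel channels.}\end{cases}
\]
Then $g(x)\ge e^{-2x}$ and $G\ge e^{-2\En}$, with equality in the limit
$N\to\infty$. For $\En\ge2$ let
\[
\tau=\sqrt{2\ln\En},\qquad
\Delta=4\tau\sqrt{\En}+4\tau^2+15=O\bigl(\sqrt{\En\ln\En}\bigr).
\]

\begin{theorem}\label{th:main}
The following hold for both channels, both source distributions and every
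$\rho\in[-1,1]$.

(a) For all $K$ and $N$, every code satisfies
\begin{gather}
D_m\ge cG,\qquad D_1D_2\ge c^2\sigma^2G,\label{eq:high}\\
D_1\ge c^2\sigma^2g(\En_1),\qquad D_2\ge c\,\sigma^2g(\En_2).\label{eq:low}
\end{gather}
On parallel channels, if the feedback to sensor 1 depends only on the outputs of
its own channel, then also
\begin{equation}\label{eq:tight}
D_2\ge c\,g(\En_2)\bigl(\sigma^2+\rho^2g(\En_1)\bigr).
\end{equation}

(b) Let $K=1$, $\En\ge2$, and let $N$ be unrestricted. Either source alone can be
sent in two non-coherent rounds with average energy at most $\En$ and distortion
\[
D\le 56\,\En\,e^{2\Delta}\,e^{-2\En}.
\]

(c) Under the assumptions of (b), let $d_1,d_2$ satisfy
\begin{equation}\label{eq:region}
d_m\ge e^{-2\En},\qquad d_m\ge\sigma^2e^{-2\En_m}\quad(m=1,2),\qquad
d_1d_2\ge\sigma^2e^{-2\En}.
\end{equation}
Then both sources can be sent in two non-coherent rounds with average energies
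at most $\En_1,\En_2$ and distortions $D_m\le 88\,\En\,e^{4\Delta}\,d_m$.
\end{theorem}

Part (a) gives the lower bounds of \cite[Secs.~III and IV]{uk} with their
constants. The case distinctions made there select among
\eqref{eq:high} and \eqref{eq:low}. The exception is the auxiliary Gaussian bound
\cite[(46), (47)]{uk}, which is false. At zero energy it reads
$D_1\ge(2-\rho^2)/\rho^2$, whereas $\hat\bU_1=0$ gives $D_1=1$. Since the
Gaussian pair is symmetric, a valid replacement is \eqref{eq:tight} with the
roles of the sensors exchanged.

The upper bounds of \cite[Secs.~V and VI]{uk} are as follows. For fixed
$\mu\in(0,2)$ and $\En\to\infty$, two rounds with average energy $\En+o(1)$ give
\begin{equation}\label{eq:uk}
D\le\kappa(\En)\,e^{-(1-\mu/3)\En},
\end{equation}
where $\kappa$ has the order of a power of $\En$. This is stated for one uniform
source, and for $D=D_1+D_2$ when two strongly correlated sources share the energy
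equally. For weakly correlated Gaussian sources the exponent is halved.

All these estimates follow from (b). For one source, (b) gives
$D\le e^{-2\En+o(\En)}$. For two sources, let each sensor apply (b) with energy
$\En/2$ on its own dimensions. Then $D_1+D_2\le e^{-\En+o(\En)}$ for every
$\rho$. Both exponents exceed $1-\mu/3$, so \eqref{eq:uk} holds for large $\En$
with any such prefactor $\kappa$.\footnote{The single-source bound is printed in
\cite{uk} with $1+\mu/3$, although its derivation gives $1-\mu/3$. Part (b)
covers either reading.}

\section{Distortion Bounds in a Sum Channel}\label{sec:sum}

The channel enters only through the following standard inequality, derived in
Appendix I.

\begin{lemma}\label{lem:mi}
Let $Y_i=A_i+S_i+Z_i$ for $i=1,\dots,n$. Suppose that $A_i$ is a function of
$(W,Y^{i-1})$ and that the noise sample $Z_i$ is independent of
$(V,W,Y^{i-1},S_i)$. Then $I(V;Y^n|W)\le\sum_i\ln(1+\Ex|S_i|^2)$.
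\end{lemma}

By concavity, $N$ terms with $\sum_i\Ex|S_i|^2\le Kx$ contribute at most
$-\frac K2\ln g(x)$ to this sum.

For the sources, write $\Np(V|W)=e^{2h(V|W)/K}/(2\pi e)$. A Gaussian vector
maximizes entropy for a given second moment, so for any side information $W$,
\begin{equation}\label{eq:slb}
D_m\ge\Np(\bU_m|W,\bY)=\Np(\bU_m|W)\,e^{-2I(\bU_m;\bY|W)/K}.
\end{equation}
We also use the conditional entropy-power inequality \cite[Ch.~2]{ek}:
$\Np(V+V'|W)\ge\Np(V|W)+\Np(V')$ when $V'$ is independent of $(V,W)$. We have
\begin{equation}\label{eq:powers}
\Np(\bU_1)=c,\quad \Np(\bU_2|\bU_1)=c\sigma^2,\quad c\le\Np(\bU_2)\le1,\quad
\Np(\bU_1|\bU_2)=\frac{c^2\sigma^2}{\Np(\bU_2)}\ge c^2\sigma^2 .
\end{equation}
The third relation uses the entropy-power inequality and the unit variance, and
the fourth is the chain rule. The bounds proportional to $\sigma^2$ are trivial
if $\sigma=0$, so we prove them for $\sigma>0$.

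\subsection{High correlation}

Apply Lemma \ref{lem:mi} with $V=(\bU_1,\bU_2)$, $W$ constant and $A_i=0$. The
uniform phases cancel the cross term, giving
$\Ex|S_i|^2=\Ex|X_{1,i}|^2+\Ex|X_{2,i}|^2$. Hence
\begin{equation}\label{eq:joint}
e^{-2I(\bU_1,\bU_2;\bY)/K}\ge G .
\end{equation}
Now \eqref{eq:slb} and \eqref{eq:powers} give $D_m\ge cG$ and
\[
D_1D_2\ge\Np(\bU_1|\bY)\,\Np(\bU_2|\bU_1,\bY)
=c^2\sigma^2e^{-2I(\bU_1,\bU_2;\bY)/K}\ge c^2\sigma^2G .
\]

\subsection{Low correlation}

Let $m'$ denote the other sensor. Take $V=\bU_m$, $W=(\bU_{m'},\Phi)$ and
$A_i=X_{m',i}e^{j\Phi_{m',i}}$. The lemma gives
\begin{equation}\label{eq:cond}
e^{-2I(\bU_m;\bY|\bU_{m'},\Phi)/K}\ge g(\En_m).
\end{equation}
Since $\Phi$ is independent of the sources, \eqref{eq:slb} and
\eqref{eq:powers} give \eqref{eq:low}.

\section{Distortion Bounds in Parallel Channels}\label{sec:par}

List the outputs as one sequence $Y_{1,1},Y_{2,1},Y_{1,2},Y_{2,2},\dots$ and make
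the same choices of $V$ and $W$. Lemma \ref{lem:mi} again gives \eqref{eq:joint}
and \eqref{eq:cond}; in the latter, the outputs of channel $m'$ have $S_i=0$.
Thus \eqref{eq:high} and \eqref{eq:low} follow as before.

If sensor 1 hears only its own channel, then $\bY_1$ is a function of $\bU_1$ and
of the phases and noise of that channel. So $(\bU_1,\bY_1)$ is independent of
$\bU_2'$ and of the noise on channel 2. Apply the lemma to channel 1 with
$V=\bU_1$, and to channel 2 with $V=\bU_2$ and $W=\bY_1$. This gives
\[
\Np(\bU_1|\bY_1)\ge c\,g(\En_1),\qquad D_2\ge\Np(\bU_2|\bY_1)\,g(\En_2).
\]
By the entropy-power inequality,
$\Np(\bU_2|\bY_1)\ge\rho^2\Np(\bU_1|\bY_1)+c\sigma^2$. This proves
\eqref{eq:tight} and completes part (a).

\section{Asymptotic Optimality of a Two-Round Protocol with Non-coherent
Detection}\label{sec:single}

The protocol conveys an index $w\in\{1,\dots,M\}$. Each round uses $M$ orthogonal
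dimensions, one for each value of the index.

\emph{Round 1.} The sensor sends amplitude $A=\sqrt{\ln M}+2\tau$ in dimension
$w$. The receiver finds the dimension $\hat w$ with the largest output modulus
and feeds it back.

\emph{Round 2.} If $\hat w=w$, the sensor is silent. Otherwise it sends amplitude
$2\sqrt{3\En}$ in dimension $w$. If exactly one output of this round has modulus
above $\sqrt{3\En}$, the receiver adopts its index. Otherwise it keeps $\hat w$.

\subsection{Performance of two rounds}

\begin{lemma}\label{lem:index}
Let $\En\ge2$, $0<R\le\En-\Delta$ and $M\le9e^R$. For every index and all phases,
the average energy is at most $R+\Delta$ and the final error probability is at
most $e^{-2\En}$.
\end{lemma}

\begin{IEEEproof}
Note that $\ln M\le R+3\le\En$. The first decision is correct if $|Z_w|<\tau$ and
$|Z_k|<A-\tau$ for all $k\ne w$. By \eqref{eq:tail},
\begin{equation}\label{eq:first}
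\Pr(\hat w\ne w)\le e^{-\tau^2}+Me^{-(A-\tau)^2}\le2e^{-\tau^2}=2/\En^2 .
\end{equation}
The correction has energy $12\En$, so the average energy is at most
\[
A^2+24/\En\le(R+3)+4\tau\sqrt\En+4\tau^2+12=R+\Delta .
\]
Suppose all $M$ noise samples of round 2 have modulus below $\sqrt{3\En}$. If the
sensor is silent, no output crosses the threshold. If it transmits, only output
$w$ does. The final decision is correct in both cases, so the error probability
is at most $Me^{-3\En}\le e^{-2\En}$.
\end{IEEEproof}

\subsection{Reconstruction error}

Put $T=2\sqrt\En$ and $L=\sqrt{U_1^2+(U_2')^2}$. Let $U$ be either source, so
that $|U|\le L$. In the uniform case $L^2\le6<T^2$. In the Gaussian case $L^2$ is
exponential with mean 2. In both cases
\[
\Ex\bigl[L^2\,\mathbf 1\{L>T\}\bigr]\le(T^2+2)e^{-T^2/2}\le5\En e^{-2\En}.
\]
Suppose that at most two indices are sent by Lemma \ref{lem:index}, that
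$|\hat U|\le T$ always, and that $|U-\hat U|\le\delta$ whenever $L\le T$ and the
indices arrive correctly. The error never exceeds $2\max(L,T)$, so
\begin{equation}\label{eq:mse}
D\le\delta^2+4T^2\cdot2e^{-2\En}+4\cdot5\En e^{-2\En}
=\delta^2+52\,\En e^{-2\En}.
\end{equation}

For one source, let $R=\max(\En-\Delta,0)$ and divide $[-T,T]$ into
$M=\lceil e^R\rceil$ equal cells. The sensor sends the index of the cell nearest
to $U$, and the receiver outputs the midpoint of the decoded cell. Nothing is
sent if $R=0$. Then \eqref{eq:mse} holds with
$\delta^2=T^2e^{-2R}\le4\En e^{2\Delta-2\En}$. This proves part (b), and with it
\eqref{eq:uk}.

\section{Extension of the Protocol to Two Correlated Sources}\label{sec:dual}

Each sensor sends one index by Lemma \ref{lem:index} on its own dimensions, so
the two channel models behave alike. Only the quantizer changes.

\subsection{Modulo quantization}

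Suppose the receiver knows a number $x$ with $|U-x|\le\delta$, where $\delta>0$
is fixed in advance. For $a>0$, let $\eta=2\delta e^{-a}$. Given $x$, the integer
$\lfloor U/\eta\rfloor$ is one of at most $q=\lceil e^a\rceil+1\le3e^a$
consecutive integers. It is therefore determined by its residue modulo $q$, which
the sensor can compute without knowing $x$. The midpoint of the corresponding
cell is within $\delta e^{-a}$ of $U$. We call this a \emph{refinement of rate
$a$}. A refinement of rate $0$ sends nothing and keeps $x$.

\subsection{Uniform and Gaussian sources}

Let $R_m=\max(\En_m-\Delta,0)$. Define $s\in[0,\infty]$ and $r_m$ by
$\sigma=e^{-s}$ and $e^{-2r_m}=e^{4\Delta}d_m$. Conditions \eqref{eq:region}
imply
\[
r_m\le R_1+R_2,\qquad r_m\le s+R_m,\qquad r_1+r_2\le s+R_1+R_2 .
\]
Hence $a=\max(r_2-R_2,0)$ satisfies
\[
a\le\min(R_1,s),\qquad a+R_2\ge r_2,\qquad s+R_1-a\ge r_1 .
\]
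We have $U_2-\rho U_1=\sigma U_2'$ and
$U_1-\rho U_2=\sigma(\sigma U_1-\rho U_2')$. When $L\le T$, both differences have
modulus at most $\sigma T$. So if $x$ is within $\delta$ of one source, then
$\rho x$ is within $\delta+\sigma T$ of the other. When $L\le T$ and the residues
arrive correctly, the receiver proceeds as follows.
\begin{enumerate}
\item It starts from $|U_1-0|\le T$. A refinement of rate $a$ locates $U_1$
within $Te^{-a}$.
\item This locates $U_2$ within $Te^{-a}+\sigma T\le2Te^{-a}$. A refinement of
rate $R_2$ gives $\hat U_2$, with error at most $2Te^{-a-R_2}\le2Te^{-r_2}$.
\item This locates $U_1$ within $2Te^{-a-R_2}+\sigma T$. A refinement of rate
$R_1-a$ gives $\hat U_1$, with error at most
$2Te^{-R_1-R_2}+Te^{-(s+R_1-a)}\le3Te^{-r_1}$.
\end{enumerate}
The final estimates are always clipped to $[-T,T]$, which does not increase these
errors. If a received residue matches no candidate, the receiver outputs zero.

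All three residues can be computed before transmission. Sensor 1 sends its two
residues as one index with at most $9e^{R_1}$ values, and sensor 2 sends an index
with at most $3e^{R_2}$ values. A sensor with $R_m=0$ is silent. Otherwise its
average energy is at most $R_m+\Delta=\En_m$. By \eqref{eq:mse} and
$d_m\ge e^{-2\En}$,
\[
D_m\le9T^2e^{-2r_m}+52\,\En e^{-2\En}\le88\,\En e^{4\Delta}d_m .
\]
This proves part (c).

Conversely, part (a) shows that $d_m=D_m/c^2$ satisfies \eqref{eq:region} for
every code. For scalar samples and unrestricted bandwidth, \eqref{eq:region}
therefore describes the achievable distortions up to a factor
$e^{O(\sqrt{\En\ln\En})}$. In particular, with equal energies,
\[
\inf\,(D_1+D_2)=\max\bigl(e^{-2\En},\ \sigma e^{-\En}\bigr)\,e^{o(\En)},
\]
uniformly in $\rho$. When $\sigma\le e^{-\En}$, the two sensors attain the optimal
exponent of one sensor that holds their total energy.

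\section{Conclusion}

The asymptotic distortions of \cite{uk} follow from a uniform quantizer and two
union bounds on the noise. For scalar samples and unrestricted bandwidth, the
same protocol with a modulo quantizer attains the exponents of the lower bounds.
The gap found in \cite{uk} is thus not inherent in non-coherent reception, and
further rounds cannot improve the exponent because two are already optimal.

The protocol relies on the energy constraint being an average one, as it is in
\cite{uk}: a sensor occasionally spends up to $13\En$. The term $\Delta$ has not
been optimized, and we claim no improvement at the moderate energies evaluated
numerically in \cite{uk} or on the fading channels considered there.

\section{Appendix}

\subsection{Appendix I -- Proof of Lemma \ref{lem:mi}}

By the chain rule,
$I(V;Y^n|W)=\sum_i\bigl[h(Y_i|W,Y^{i-1})-h(Y_i|V,W,Y^{i-1})\bigr]$. Since $A_i$ is
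known under either conditioning,
\begin{align*}
h(Y_i|W,Y^{i-1})&\le h(S_i+Z_i)\le\ln\bigl(\pi e(1+\Ex|S_i|^2)\bigr),\\
h(Y_i|V,W,Y^{i-1})&\ge h(Y_i|V,W,Y^{i-1},S_i)=h(Z_i)=\ln(\pi e).
\end{align*}
Subtracting and summing proves the lemma.

\subsection{Appendix II -- The Protocol with a Control Phase}

Here we verify the exponent in \eqref{eq:uk} for the signaling, detection and
energy allocation of \cite{uk}. The union bound and the choice of $M$ follow that
paper. The triangle inequality replaces its special functions.

\emph{Setting.} Fix $\mu\in(0,2)$, $\lambda\in(0,1)$ and $\theta>0$. Each of
$J\in\{1,2\}$ sensors quantizes $[-T,T]$ into $M$ equal cells, with $T=\sqrt6$ for
uniform sources and $T=2\sqrt\En$ for Gaussian sources. For $J=2$, high
correlation means $\rho\ge0$ and $\sigma\le\theta/M$. If $L\le T$, then
$|U_1-U_2|\le2\sigma T$, so the two indices differ by at most $\theta+1$. The
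receiver considers only such pairs. For either $J$ it has $O(M)$ candidates, and
it picks the one with the largest received energy.

The first data phase has energy $\En/J$ per sensor. A sensor whose index was
decoded wrongly sends a control pulse of energy
$p=(2-\mu)\En/(2(1-\sqrt\lambda)^2)$. The receiver declares a pulse if the energy
it sees exceeds $\lambda p$. In that case every sensor repeats its index with
energy $(2-\mu)\En/J$, and the receiver decides from both data phases. By
\eqref{eq:tail}, a pulse is missed with probability at most
$e^{-(1-\sqrt\lambda)^2p}=e^{-(2-\mu)\En/2}$, and is falsely declared with
probability $e^{-\lambda p}$.

\emph{Pairwise error.} Suppose the true candidate has $n\le4$ dimensions that it
does not share with a rival, carrying a signal $\mathbf v$ of energy $\gamma$.
The rival can win only if $\|\mathbf v+\mathbf Z\|\le\|\mathbf Z'\|$, where
$\mathbf Z,\mathbf Z'$ are independent noise vectors in $\mathbb C^n$. With
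$\xi=\mathrm{Re}\langle\mathbf Z,\mathbf v\rangle/\sqrt\gamma$, this implies
$\sqrt\gamma\le|\xi|+\|\mathbf Z'\|$, and so
$\gamma\le2(\xi^2+\|\mathbf Z'\|^2)$. The right side is chi-square with $2n+1$
degrees of freedom. The probability is therefore
$O(\gamma^{n-1/2}e^{-\gamma/2})$.

\emph{Distortion.} If $L\le T$ and at least one final index is correct, all errors
are $O(T/M)$. All final indices are wrong only if they were all wrong at first
and the pulses were missed, or if they are all wrong in the combined decision.
Adding the contribution of $L>T$ gives
\[
D=O(T^2)\bigl(M^{-2}+M\En^{2J-1/2}e^{-(3-\mu)\En/2}+e^{-2\En}\bigr).
\]
Choose a power of two $M$ with $M^3$ of order
$\En^{1/2-2J}e^{(3-\mu)\En/2}$. Then
\[
D=O\bigl(T^2\En^{(4J-1)/3}\bigr)\,e^{-(1-\mu/3)\En}.
\]
For one uniform source the prefactor is $O(\En)$, as in \cite{uk}. The prefactors
printed there for two sources are smaller than these. We obtain them only with
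the protocol of Section \ref{sec:single}.

\emph{Energy.} The extra energy is $O(\En)$. It is spent only after a false alarm
or a wrong first decision. Up to a power of $\En$, the latter has probability at
most $Me^{-\En/2}+e^{-\En/4}+\Pr(L>T)$, where the middle term accounts for the
$O(1)$ rivals that share one index with the true pair. Since
$Me^{-\En/2}=O(e^{-\mu\En/6})$, the average energy is $\En+o(1)$.

For low correlation, admit all index pairs. The two decisions then separate, and
the case $J=1$ with energy $\En/2$ gives half the exponent.

\end{document}
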